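\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tk}{\tilde{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ssm}{\sigma_{\mathrm{sm}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Stability of recursive rank one completion]
{A Short Stability Proof for Recursive Rank One Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}


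\begin{abstract}
Zhang, Dumitriu and Nie gave a recursive algorithm for completing rank one
tensors of any order, and proved that its error is at most linear in the noise.
We give a short and self-contained proof of their theorem.
The singular vector steps are controlled by the triangle inequality.
Each least squares step is a weighted mean of quotients, and this one fact
yields exact recovery, uniqueness and the final error bounds.
The constants are explicit, and the bounds hold for the relative error of every entry.
\end{abstract}

\keywords{tensor, completion, rank one, determinability, perturbation}

\subjclass[2020]{15A69, 65F99}

\maketitle

\section{Introduction}

Let $m \ge 2$ and $\Omega \subseteq [n_1] \times \cdots \times [n_m]$,
where $[n] \coloneqq \{1,\ldots,n\}$.
A {\it partially observed tensor} (p.o.t.) $(\cA,\Omega)$ assigns a real number
to each label in $\Omega$.
It is {\it rank one completable} if there are vectors $v_t \in \re^{n_t}$ with
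\[
\cA_{i_1 \cdots i_m} \,=\, (v_1)_{i_1} \cdots (v_m)_{i_m}
\quad \text{whenever} \quad (i_1,\ldots,i_m) \in \Omega .
\]
The tensor $v_1 \otimes \cdots \otimes v_m$ is then a {\it rank one completion}.
One would like to compute it by a method that tolerates errors in the observations.

The geometry of this problem is described in \cite{kahle17}, and uniqueness
is studied in \cite{singh20}.
Stable recovery by semidefinite programming is proved in \cite{cosse21} for matrices
and in \cite{cifuentes25} for tensors.
For $m=3$, the work \cite{zhou25} eliminates one factor by means of $2$-by-$2$ minors,
and \cite{nie25} treats noise by minimizing the sum of squares of these minors.

Zhang, Dumitriu and Nie \cite{zdn} eliminate the factors one after another,
for any $m$.
Their algorithm computes $m-1$ singular vectors and then solves $m-1$ linear least
squares problems.
Their main result \cite[Theorem~5.1]{zdn} says that a small perturbation of size $\eps$
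changes the intermediate tensors, the factors and the completion by $O(\eps)$.
Its proof uses a perturbation theorem for nullspaces, derived from the singular value
decomposition in two cases. It then expands the least squares solutions in the
perturbation and telescopes the tensor products.
Uniqueness and exact recovery \cite[Theorems~3.5 and~4.4]{zdn} are proved separately,
starting from the bipartite graph criterion for matrix completion.

\subsection*{Contributions}
We prove these three theorems from two observations.

\begin{itemize}
\item The computed singular vector minimizes a residual, and the exact null vector is
a competitor whose residual is $O(\eps)$.
This gives the one-line estimate \eqref{eq:key}, for matrices of every shape
and for noise of every size.

\item Each entry of a least squares factor is a weighted mean of quotients.
For exact data these quotients are all equal, which gives recovery and uniqueness
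together. For noisy data they lie in a short interval, and so does their mean.
\end{itemize}

No matrix decomposition, perturbation expansion or graph argument is needed.
The conclusions are also stronger: the constants are explicit, and every entry of the
completion, observed or not, has small relative error.

Both observations have precedents.
The first is an elementary case of the variational approach to the $\sin\Theta$
theorems of Davis--Kahan \cite{davis70} and Wedin \cite{wedin72};
see Vu and Lei \cite[Section~4.2]{vu13}.
The weighted mean was used by Gamarnik and Misra \cite{gamarnik16} to analyze
alternating minimization for rank one matrices; see also \cite{liu20}.
From \cite{zdn} we keep the plan of following the error from one level to the next,
and the remark that a strict gap preserves the selected flattening.

Section~\ref{sc:alg} recalls the algorithm and treats exact data.
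Section~\ref{sc:pert} proves the main theorem.
Section~\ref{sc:select} is a supplement that the main proof does not use.
It shows that the extractability and gap assumptions can be replaced by determinability
alone if flattenings are selected as in the revised version \cite{zdnrev}.
Our comparison with \cite{zdnrev} covers that version only through its Algorithm~4.1.

\subsection*{Notation}
The elements of $[m]$ are called {\it modes}.
For nonempty $T \subseteq [m]$, let $\Omega_T$ be the projection of $\Omega$ onto the
modes in $T$.
We call $\Omega$ {\it full} if $\Omega_{\{t\}} = [n_t]$ for every $t$.
A p.o.t.\ with label set $\Omega_T$ is regarded as a vector in $\re^{\Omega_T}$.
The symbol $\|\cdot\|$ is the Euclidean norm for vectors and tensors, and the operator
norm for the coefficient matrices $B$ below.
If $B$ has $n$ columns, $\smin(B) \le \ssm(B)$ are the square roots of the two smallest
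eigenvalues of $B^TB$, with $\ssm(B) \coloneqq +\infty$ if $n=1$.

\section{The recursive algorithm and exact completion}\label{sc:alg}

Let $k \in T \subseteq [m]$ with $|T| \ge 2$.
Write the labels in $\Omega_T$ as $(i,s)$, where $i \in \Omega_{T \setminus \{k\}}$
and $s \in [n_k]$. This is the flattening in mode $k$.
For $Y \in \re^{\Omega_T}$, define the matrix $B^{(k)}(Y)$, acting on
$x \in \re^{\Omega_{T \setminus \{k\}}}$, by
\[
B^{(k)}(Y)\,x \,\coloneqq\,
\big( Y_{is}\,x_{i'} - Y_{i's}\,x_i \big)_{(i,s),\,(i',s) \in \Omega_T,\ i <_{lex} i'} .
\]
It is linear in $Y$. By Lagrange's identity, the squares of the entries with a given $s$
sum to at most $\|x\|^2 \sum_i Y_{is}^2$. Summing over $s$ gives
\begin{equation}\label{eq:norm}
\|B^{(k)}(Y)\| \,\le\, \|Y\| .
\end{equation}

Here is \cite[Algorithm~4.1]{zdn} for a full label set, with the recursion written as
two loops.

\begin{alg}\label{alg}
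Given $(\cA,\Omega)$, set $\cA_0 \coloneqq \cA$ and $T_0 \coloneqq [m]$.
Abbreviate $\Omega_j \coloneqq \Omega_{T_j}$ and $U_j \coloneqq \bigotimes_{t \in T_j} u_t$.
\begin{enumerate}
\item[Step~1] For $j = 0,\ldots,m-2$, select a mode $k_j \in T_j$ and set
$T_{j+1} \coloneqq T_j \setminus \{k_j\}$.
Let $\cA_{j+1} \in \re^{\Omega_{j+1}}$ minimize $\|B^{(k_j)}(\cA_j)\,x\|$ over unit
vectors $x$.

\item[Step~2] Let $k_{m-1}$ be the remaining mode, and set $u_{k_{m-1}} \coloneqq \cA_{m-1}$.
For $j = m-2,\ldots,0$, let $u_{k_j}$ be a vector $y$ that minimizes
\[
\sum_{(i,s) \in \Omega_j} \big( (\cA_j)_{is} - (U_{j+1})_i \, y_s \big)^2 .
\]

\item[Step~3] Return $(u_1,\ldots,u_m)$ and $U_0 = u_1 \otimes \cdots \otimes u_m$.
\end{enumerate}
\end{alg}

In \cite{zdn}, the vector $\cA_{j+1}$ is a least right singular vector or a unit null
vector, according to the shape of the matrix. Either way it is a minimizer as in Step~1.
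The mode $k_j$ is selected to maximize a {\it score} $f(B^{(k)}(\cA_j))$ over $k \in T_j$.
The score is $f = -\smin$ in \cite{zdn} and $f = \ssm$ in \cite{zdnrev}.
Both are continuous on the matrices of each fixed size.

\begin{defi}
A run is an execution of Algorithm~\ref{alg} with any choice of modes and minimizers.
It is extractable if $B^{(k_j)}(\cA_j)$ has a one-dimensional nullspace for
$j = 0,\ldots,m-2$.
The p.o.t.\ is rank one determinable if it has an extractable run.
\end{defi}

The last notion is \cite[Definition~3.1]{zdn} with its recursion unrolled.

The problem in Step~2 separates over $s$.
If $w \coloneqq U_{j+1}$ has no zero entry, its unique solution is
\begin{equation}\label{eq:mean}
(u_{k_j})_s \,=\, \sum_i \frac{w_i^2}{\sum_{i'} w_{i'}^2} \cdot \frac{(\cA_j)_{is}}{w_i} .
\end{equation}
Both sums run over $\{ i : (i,s) \in \Omega_j \}$, which is nonempty since $\Omega$ is full.
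Thus $(u_{k_j})_s$ is a {\it weighted mean of the quotients} $(\cA_j)_{is}/(U_{j+1})_i$.

\begin{theorem}[{cf.\ \cite[Theorems~3.5 and~4.4]{zdn}}]\label{thm:exact}
Let $(\cA,\Omega)$ be rank one completable, with $\Omega$ full and all observed entries
nonzero. For every extractable run, the vectors $u_t$ have no zero entry, and
\begin{equation}\label{eq:exact}
\cA_j = U_j \quad \text{on } \Omega_j, \qquad j = 0,\ldots,m-1 .
\end{equation}
Moreover, $U_0$ is the only rank one completion, and its factors are unique up to scaling.
\end{theorem}

\begin{proof}
Take any completion $v_1 \otimes \cdots \otimes v_m$.
Each entry of each $v_t$ is a factor of an observed entry, so it is nonzero.
Put $V_T \coloneqq \bigotimes_{t \in T} v_t$.
With tensors restricted to their label sets, the definition of $B^{(k)}$ gives
\begin{equation}\label{eq:null}
B^{(k)}(V_T)\,V_{T \setminus \{k\}} \,=\, 0 .
\end{equation}
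The nullspaces in the run are lines. So \eqref{eq:null} shows, successively for each $j$,
that $\cA_j = \lambda_j V_{T_j}$ on $\Omega_j$, where $\lambda_0 = 1$ and $\lambda_j \ne 0$.

In particular $U_{m-1} = \lambda_{m-1} V_{T_{m-1}}$.
If $U_{j+1} = \lambda_{j+1} V_{T_{j+1}}$, then every quotient in \eqref{eq:mean} equals
$(\lambda_j/\lambda_{j+1}) (v_{k_j})_s$.
Hence $u_{k_j} = (\lambda_j/\lambda_{j+1}) v_{k_j}$ and $U_j = \lambda_j V_{T_j}$.
This proves \eqref{eq:exact}, and it shows that $U_0 = v_1 \otimes \cdots \otimes v_m$.
Uniqueness follows because the completion was arbitrary.
\end{proof}

\section{Perturbation analysis}\label{sc:pert}

We compare a run on $(\cA,\Omega)$ with a run on $(\tA,\Omega)$, and mark the objects of
the second run by a tilde. Let
\[
\eps \,\coloneqq\, \|\tA - \cA\|
\]
be the norm of the noise on $\Omega$.
The minimizers in Step~1 can be replaced by their negatives.
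As in \cite{zdn}, the signs are taken so that $\langle \cA_j, \tA_j \rangle \ge 0$
whenever $j \ge 1$ and the first $j$ modes of the two runs agree.

To name the constants, consider an extractable run as in Theorem~\ref{thm:exact}.
The matrix $B^{(k_j)}(\cA_j)$ is injective on the orthogonal complement of $\cA_{j+1}$,
so there is $\gamma_j > 0$ with
\begin{equation}\label{eq:gamma}
\|B^{(k_j)}(\cA_j)\,y\| \,\ge\, \gamma_j \|y\| \quad \text{for all } y \perp \cA_{j+1} .
\end{equation}
(One can take $\gamma_j = \ssm(B^{(k_j)}(\cA_j))$ if this is finite.)
Let $\alpha_j > 0$ be the least absolute value of an entry of $\cA_j$. Define
\[
\rho_{-1} \coloneqq 1, \qquad
\rho_j \coloneqq \frac{2\sqrt{2}}{\gamma_j}\,\rho_{j-1}, \qquad
\kappa \coloneqq \max_{0 \le j \le m-1} \frac{\rho_{j-1}}{\alpha_j}, \qquad
C \coloneqq 2^{m+1} \kappa .
\]

\begin{theorem}[{cf.\ \cite[Theorem~5.1]{zdn}}]\label{thm:main}
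Let $(\cA,\Omega)$ be rank one completable, with $\Omega$ full and all observed entries
nonzero. Let both runs select their modes by the same continuous score $f$. Suppose that
\begin{enumerate}
\item[(a)] the run on $\cA$ is extractable;
\item[(b)] for $j = 0,\ldots,m-2$, the mode $k_j$ is the only maximizer of
$f(B^{(k)}(\cA_j))$ over $k \in T_j$.
\end{enumerate}
Then the following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(i)] The two runs have the same modes, hence the same label sets, and
\[
\|\tA_{j+1} - \cA_{j+1}\| \,\le\, \rho_j\,\eps, \qquad j = 0,\ldots,m-2 .
\]
\item[(ii)] Every entry of $\tu_1,\ldots,\tu_m$ and of $\tU_0$ approximates the
corresponding exact entry with relative error at most $C\eps$. In particular,
\begin{gather*}
\|\tu_t - u_t\| \,\le\, C \|u_t\|\,\eps, \qquad t = 1,\ldots,m, \\
\|\tu_1 \otimes \cdots \otimes \tu_m - u_1 \otimes \cdots \otimes u_m\|
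\,\le\, C \|u_1\| \cdots \|u_m\|\,\eps .
\end{gather*}
\end{enumerate}
\end{theorem}

For $f = -\smin$, conditions (a) and (b) are the conditions (a) and (b) of
\cite[Theorem~5.1]{zdn}, so that theorem is a special case.

\begin{proof}
(i) Suppose that the first $j$ modes agree and that
$e \coloneqq \|\tA_j - \cA_j\| \le \rho_{j-1}\eps$. This holds for $j=0$.
Condition (b) consists of finitely many strict inequalities between continuous functions
of $\cA_j$, so $\tk_j = k_j$ for small $\eps$. Write
\[
B = B^{(k_j)}(\cA_j), \quad \tB = B^{(k_j)}(\tA_j), \quad
x = \cA_{j+1}, \quad \tx = \tA_{j+1}, \quad c = \langle x, \tx \rangle \in [0,1].
\]
We have $Bx = 0$ and $\tx - cx \perp x$, while $\|\tB - B\| \le e$ by \eqref{eq:norm}.
By \eqref{eq:gamma} and the minimality of $\tx$,
\begin{equation}\label{eq:key}
\gamma_j \|\tx - cx\| \,\le\, \|B\tx\| \,\le\, \|\tB\tx\| + e
\,\le\, \|\tB x\| + e \,\le\, 2e .
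\end{equation}
Also $\|\tx - x\|^2 = 2(1-c) \le 2(1-c^2) = 2\|\tx - cx\|^2$.
Therefore $\|\tx - x\| \le 2\sqrt{2}\,e/\gamma_j \le \rho_j \eps$,
which completes the induction.

\smallskip
\noindent (ii) Assume $C\eps \le 1$, and put $q \coloneqq (1 - \kappa\eps)^{-1}$.
Write $X \sim_p Y$ if every entrywise ratio of $X$ to $Y$ lies in $[q^{-p}, q^p]$.
The indices $p$ add when we multiply or divide.
By (i), the ratios of $\tA_j$ to $\cA_j$ lie in $[1-\kappa\eps, 1+\kappa\eps]$,
so $\tA_j \sim_1 \cA_j$ for all $j$. We claim that
\[
\tu_{k_j} \sim_{2^r} u_{k_j} \qquad \text{for } j = m-1-r, \quad r = 0,\ldots,m-1 .
\]
For $r=0$ this says $\tA_{m-1} \sim_1 \cA_{m-1}$.
Let $r \ge 1$, and assume the claim for smaller values.
Multiplying the $r$ factors already computed gives $\tU_{j+1} \sim_{2^r-1} U_{j+1}$.
So $\tU_{j+1}$ has no zero entry, and by \eqref{eq:exact},
\[
\frac{(\tA_j)_{is}}{(\tU_{j+1})_i} \ \sim_{2^r} \
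\frac{(\cA_j)_{is}}{(U_{j+1})_i} \,=\, (u_{k_j})_s
\qquad \text{for all } (i,s) \in \Omega_j .
\]
By \eqref{eq:mean}, $(\tu_{k_j})_s$ is a weighted mean of the left-hand sides.
The right-hand side does not depend on $i$, so the claim follows.

Consequently $\tu_t \sim_N u_t$ for all $t$, and $\tU_0 \sim_N U_0$, where $N = 2^m$.
Bernoulli's inequality gives $q^{-N} \ge 1 - C\eps/2$, and hence $q^N \le 1 + C\eps$.
\end{proof}

\begin{remark}\label{rm:same}
The score and condition (b) served only to make the modes agree.
If a run on $\tA$ uses the modes of an extractable run on $\cA$, for whatever reason,
then (i) holds for every $\eps$, and (ii) holds for $\eps \le 1/C$.
\end{remark}

\section{Selection of flattenings}\label{sc:select}

Throughout this section, $\Omega$ is full, the observed entries of $\cA$ are nonzero,
and $v_1 \otimes \cdots \otimes v_m$ is a completion.
We keep the notation $V_T$ from the proof of Theorem~\ref{thm:exact}.

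For the score $-\smin$, condition (b) is very restrictive.
By \eqref{eq:null}, every $B^{(k)}(\cA)$ has a nonzero null vector, so with our definition
of $\smin$ all modes tie.
One may instead read $\smin$ as the least of the $\min\{\ell,n\}$ singular values of an
$\ell$-by-$n$ matrix. This is also continuous, so Theorem~\ref{thm:main} applies.
Then (b) can hold, but only if $B^{(k)}(\cA)$ has independent rows for every $k \ne k_0$.
This is why we allowed a general score and recorded Remark~\ref{rm:same}.

For the score $\ssm$ of \cite{zdnrev}, determinability alone is enough.
The reason is that removing modes never leads to a dead end.

\begin{prop}\label{prop:greedy}
If $(\cA,\Omega)$ is rank one determinable, then every $T \subseteq [m]$ with $|T| \ge 2$
contains a mode $k$ for which $B^{(k)}(V_T)$ has a one-dimensional nullspace.
\end{prop}

\begin{proof}
Take an extractable run. Let $k = k_j$ be the first mode of $T$ that it removes, and put
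$S \coloneqq T_j \supseteq T$.
Since $\cA_j$ is a nonzero multiple of $V_S$, the nullspace of $B^{(k)}(V_S)$ is spanned by
$V_{S \setminus \{k\}}$.
Write the labels in $\Omega_S$ as $(i,p,s)$, where $(i,s) \in \Omega_T$ and $p$ collects
the modes in $S \setminus T$.
Let $c_p \coloneqq \prod_{t \in S \setminus T} (v_t)_{p_t} \ne 0$.

Given a null vector $x$ of $B^{(k)}(V_T)$, define $y_{ip} \coloneqq c_p x_i$ on
$\Omega_{S \setminus \{k\}}$. For labels $(i,p,s)$ and $(i',p',s)$ in $\Omega_S$,
\[
(V_S)_{ips}\,y_{i'p'} - (V_S)_{i'p's}\,y_{ip}
\,=\, c_p c_{p'} \big( (V_T)_{is}\,x_{i'} - (V_T)_{i's}\,x_i \big) \,=\, 0 .
\]
So $y$ is a multiple of $V_{S \setminus \{k\}}$.
Dividing by $c_p$ shows that $x$ is a multiple of $V_{T \setminus \{k\}}$,
which is a nonzero null vector by \eqref{eq:null}.
\end{proof}

\begin{theorem}\label{thm:greedy}
Let $(\cA,\Omega)$ be rank one determinable.
There are $\eps_0, C' > 0$ with the following property.
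If $\eps \le \eps_0$, then every run on $\tA$ with the score $\ssm$, however ties are broken,
uses the modes of an extractable run on $\cA$.
Its output $\tU_0$ approximates each entry of the unique completion with relative error
at most $C'\eps$.
\end{theorem}

\begin{proof}
Apply to $\cA$ the modes selected for $\tA$, choosing the signs of the $\cA_j$ as in
Section~\ref{sc:pert}.
Let $j \le m-2$, and suppose that the first $j$ nullspaces of this run on $\cA$ are lines.
The preceding proofs, stopped at level $j$, show that $\cA_j$ is a nonzero multiple of
$V_{T_j}$ and that $\|\tA_j - \cA_j\| \le \rho_{j-1}\eps$.
By \eqref{eq:null}, the score $\ssm(B^{(k)}(\cA_j))$ is positive if the nullspace is a line,
and zero otherwise.
By Proposition~\ref{prop:greedy}, some score is positive.
By continuity, for small $\eps$ every maximizer for $\tA_j$ has a positive score for $\cA_j$.
So the next nullspace is also a line, and by induction the run on $\cA$ is extractable.

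Now apply Remark~\ref{rm:same} and Theorem~\ref{thm:exact}.
There are finitely many choices of modes and signs, so $\eps_0$ and $C'$ can be chosen
to work for all of them.
\end{proof}

The case $\eps = 0$ shows that, for the tensors of this section, the greedy test suggested in
\cite[Remark~3.2]{zdnrev} always decides determinability.

\begin{example}
Let $\cA \in \re^{3 \times 3 \times 2}$ have the observed entries
\[
\cA_{111} = \cA_{221} = \cA_{331} = \cA_{112} = \cA_{122} = \cA_{232} = \cA_{332} = 1 .
\]
The system $B^{(3)}(\cA)x = 0$ reads $x_{11} = x_{22} = x_{33} = x_{12} = x_{23}$.
Removing mode $2$ next gives $x_1 = x_2 = x_3$, so $\cA$ is rank one determinable.
Let $\tA$ be obtained by changing $\cA_{111}$ to $1+\eps$, with $\eps > 0$.
Then $B^{(3)}(\tA)$ is injective, since its equations now include both $x_{11} = x_{33}$ and
$x_{11} = (1+\eps)x_{33}$.
The matrices $B^{(1)}(\tA)$ and $B^{(2)}(\tA)$ are $5$-by-$6$ of rank $4$.
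So the score $-\smin$ selects a matrix with a two-dimensional nullspace,
however small $\eps$ is. The score $\ssm$ selects mode $3$.
\end{example}

\section{Conclusions}

The stability of the recursive algorithm of \cite{zdn} follows from the inequality
\eqref{eq:key} and the weighted mean \eqref{eq:mean}.
The same mean gives exact recovery and uniqueness.
The resulting bounds are entrywise and explicit, although we have not optimized their
constants. With the selection rule of \cite{zdnrev}, determinability replaces both
conditions (a) and (b) in the bound for the completed tensor.

\end{document}
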